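\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\oA}{\overline{\mat{A}}}
\newcommand{\oB}{\overline{\mat{B}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{The query complexity of max-norm approximate matrix multiplication
with known magnitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random walk algorithms approximate a product $\mat{AB}$ by preprocessing the
entry-wise absolute values $\oA,\oB$ and then looking up some of the signs.
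Apers-Cornelissen-Wang ('25) showed that
$\widetilde O(\|\oA\,\oB\|_{1,1}/\eps)$ quantum look-ups suffice for max-norm
error $\eps$. We determine how many look-ups are needed for \emph{every} pair
$\oA,\oB$ and every $\eps$, in the worst case over the signs, up to
polylogarithmic factors in the count and a constant factor in $\eps$.
One explicit optimization problem gives both the quantum and the randomized
query complexity. For the first it ranges over sets of output entries, and for
the second over multisets. The result identifies inputs on which the quantum
random walk algorithm is optimal and inputs on which polynomially fewer queries
suffice. It also gives the optimal max-norm rate of quantum mean estimation
with known bounds on the coordinate variances. Our upper bounds count queries,
not gates.
\end{abstract}

\section{Introduction}

A matrix product can be approximated from a small part of its factors, provided
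that one knows where the large entries are. This is the principle behind column
sampling \cite{DKM06} and the random walk algorithm of Cohen and Lewis
\cite{CL99}. Apers, Cornelissen and Wang \cite{ACW25} refined the latter and
combined it with quantum mean estimation \cite{CHJ22}. After preprocessing,
they reach max-norm error $\eps$ at cost
\begin{equation}\label{eq:acw}
 \widetilde O\Big(\frac{\|\oA\,\oB\|_{\max}\|\oA\,\oB\|_{1,1}}{\eps^2}\Big)
 \ \text{ classically},\qquad
 \widetilde O\Big(\frac{\|\oA\,\oB\|_{1,1}}{\eps}\Big)\ \text{ quantumly}.
\end{equation}
Here an overline takes entry-wise absolute values, and $\|\cdot\|_{1,1}$ sums
them. The sampling tables of these algorithms depend only on $\oA$ and $\oB$,
and each sample consults two signs. We ask how well any algorithm can do with
the same information.

\begin{definition}[Multiplication with known magnitudes]\label{def:problem}
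Fix non-negative matrices $\oA\in\mathbb R^{n\times q}$ and
$\oB\in\mathbb R^{q\times m}$. Given query access to the signs of matrices
$\mat A,\mat B$ with these absolute values, output $\mat C$ such that
$\|\mat C-\mat{AB}\|_{\max}\le\eps$ with probability at least $2/3$. We write
$R(\eps)$ and $Q(\eps)$ for the randomized and quantum query complexities of
this task, in the worst case over the signs.
\end{definition}

To state the answer, let $g$ be an $n\times m$ matrix of non-negative integers.
We view it as a multiset of output entries, of size $|g|=\sum_{ij}g_{ij}$.
Define
\begin{equation}\label{eq:phi}
 \Phi_\eps(g)=
 \sum_{i,k}\min\Big\{1,\frac{[\oA]_{ik}}{\eps}
       \Big(\sum_j g_{ij}[\oB]_{kj}^2\Big)^{1/2}\Big\}
 +\sum_{k,j}\min\Big\{1,\frac{[\oB]_{kj}}{\eps}
       \Big(\sum_i g_{ij}[\oA]_{ik}^2\Big)^{1/2}\Big\}.
\end{equation}
Each input entry is charged its Euclidean influence on $g$, in units of $\eps$,
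but never more than the price of reading it. Call $g$ \emph{feasible} if
$|g|\le\Phi_\eps(g)$, and put
\[
 \cQ_\eps=\max\{\Phi_\eps(g): g\in\{0,1\}^{n\times m}\text{ feasible}\},\qquad
 \cR_\eps=\max\{\Phi_\eps(g): g\in\mathbb Z_{\ge0}^{n\times m}\text{ feasible}\}.
\]

\begin{theorem}[Summary of Theorems \ref{thm:classical}, \ref{thm:quantum} and
\ref{thm:lower}]\label{thm:main}
There is an absolute constant $c>0$ such that for all $\oA,\oB$ and $\eps>0$,
with $M=nq+qm$,
\begin{align*}
 Q(3\eps)&=O(\cQ_\eps\log^{3/2}M), & Q(c\eps)&=\Omega(\cQ_\eps/\log^4M),\\
 R(3\eps)&=O(\cR_\eps\log M),      & R(c\eps)&=\Omega(\cR_\eps/\log^5M).
\end{align*}
\end{theorem}

The theorem places no condition on the shape, the sparsity or the range of the
magnitudes. In Section \ref{sec:comparison} we derive the following
consequences (see also Table \ref{tab:results}).
\begin{itemize}
\item Let $\mat a_k$ be the $k$th column of $\oA$ and $\mat b_k$ the $k$th row
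of $\oB$. For query complexity, the quantity
$\|\oA\,\oB\|_{1,1}=\sum_k\|\mat a_k\|_1\|\mat b_k\|_1$ in the quantum bound
\eqref{eq:acw} can always be replaced by
\[
 \Gamma=\sum_k\big(\|\mat a_k\|_1\|\mat b_k\|_2+\|\mat a_k\|_2\|\mat b_k\|_1\big).
\]
In an explicit range of precisions, $\Gamma/\eps$ is optimal up to logarithms.
\item Apers et al.\ ask whether, in quantum max-norm mean estimation, the trace
of the covariance matrix can be replaced by the largest variance. With about
$N$ queries and known bounds on the variances, the right quantity is the sum of
the $N$ largest of these bounds.
\item For every $\oA,\oB$, the quantum advantage in queries is at most
quadratic, up to the same logarithmic factors and constant change in $\eps$.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll|c|c}
 &&Any magnitudes&$n=m$, magnitudes $1$, $\eps=\delta q$\\\hline
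Classical&\cite{ACW25}&$\|\oA\,\oB\|_{\max}\|\oA\,\oB\|_{1,1}/\eps^2$&$n^2/\delta^2$\\
 &\textbf{This work} (tight)&$\cR_\eps$&$\min\{nq,\ n/\delta^2\}$\\\hline
Quantum&\cite{ACW25}&$\|\oA\,\oB\|_{1,1}/\eps$&$n^2/\delta$\\
 &\textbf{This work} (tight)&$\cQ_\eps$&$\min\{nq,\ n/\delta^2,\ n^{3/2}/\delta\}$
\end{tabular}
\caption{\textbf{Sign queries for max-norm error $\eps$.} We omit
polylogarithmic factors and constant factors in $\eps$. In the last column
$\delta\le c$, and ordinary column sampling already attains $n/\delta^2$.}
\label{tab:results}
\end{table}

To our knowledge, earlier tight query bounds concern particular families of
inputs. One output entry with equal magnitudes is the problem of estimating an
average, settled classically in \cite{CEG95} and quantumly in \cite{NW99}.
Worst-case quantum lower bounds for many averages appear in
\cite{Ape21,CJ21,CHJ22}. In particular, the negative answer to the above
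question for equal variances already follows from van Apeldoorn \cite{Ape21}.
For matrix multiplication itself, there are streaming space lower bounds for
the approximate problem \cite{CW09} and quantum time-space tradeoffs for the
exact one \cite{BKW24}. We are not aware of an earlier characterization for
arbitrary magnitudes, even a classical one.

\subsection{Algorithms}

We grow $g$ greedily, adding an output entry whenever this raises $\Phi_\eps$
by at least one. The summands of \eqref{eq:phi} then serve as sampling rates.
If an output entry does not raise $\Phi_\eps$ enough, then sampling at these
rates estimates it with small bias and variance. When repetitions are allowed,
this eventually holds for every entry, and we have a classical algorithm. We
use one random threshold for each inner index, a known technique called
coordinated sampling (see \cite{DFLM25}).

When repetitions are forbidden, the guarantee covers only the entries outside
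$g$. We estimate those inside $g$ by quantum gradient estimation. A random
linear combination of them is a quadratic form in the unknown signs, and we
evaluate this form by interference instead of sampling its monomials. That
bounded quadratic forms can be evaluated with one query is due to Aaronson et
al.\ \cite{AAI16}. Combining gradient estimation with the small norm of a
random matrix is due to van Apeldoorn et al.\ \cite{ACGN23}, whose tomography
algorithm also gives the upper bound $n^{3/2}/\delta$ in Table
\ref{tab:results}. Our part is a choice of weights that works for all
magnitudes.

\subsection{Lower bounds}

We fix the signs of one factor by a random choice, reveal them, and prove that
querying the other factor is expensive. If the relevant entries have small
influence, we hide one bit per output entry in the biases of their signs. We
then count dimensions, in the spirit of \cite{FGGS99}.

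If the influences are large, the sampling noise can exceed $\eps$, and this
argument is no longer tight. Instead we bound the characteristic function of
the algorithm's error, as in Esseen's approach to anti-concentration
\cite{Ess66}. The main tool is Lemma \ref{lem:fourier}, which bounds the
correlation of a bounded low-degree polynomial with an arbitrary plane wave.

\subsection{Discussion}

Our lower bounds apply to running time after any preprocessing of the
magnitudes. They never exceed the input size, and they do not apply if the
preprocessing may compute with the signs of both factors. Our upper bounds save
queries, and we do not claim that they improve the gate counts of \cite{ACW25}.
We leave open a similar characterization for the Frobenius norm and for
products of three or more matrices.

\section{Preliminaries}

\subsection{Notation}

An \emph{output} is a pair $o=(i,j)\in[n]\times[m]$. A \emph{position} $e$ is
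an entry $(i,k)$ of $\mat A$ or an entry $(k,j)$ of $\mat B$, and $k$ is its
\emph{inner index}. The two kinds of positions form disjoint sets $E_A,E_B$ of
total size $M$. Note that $nm\le M^2$. The sign at position $e$ is $x_e$.

Fix $\eps$ and write $\Phi=\Phi_\eps$. The positions $(i,k)\in E_A$ and
$(k,j)\in E_B$ are \emph{partners for} $o=(i,j)$. For either of them we set
$u_{oe}=[\oA]_{ik}[\oB]_{kj}/\eps$, and all other $u_{oe}$ are zero. Thus
$[\mat{AB}]_o/\eps$ is the sum of $u_{oe}x_ex_{e'}$ over the $q$ pairs of
partners $\{e,e'\}$ for $o$. In this notation,
\[
 \partial_e(g)=\Big(\sum_og_ou_{oe}^2\Big)^{1/2},\qquad
 \pi_e(g)=\min\{1,\partial_e(g)\},\qquad \Phi(g)=\sum_e\pi_e(g).
\]
We have $\cQ_\eps\le\cR_\eps$, and each is either $0$ or at least $1$. Tildes
on $O,\Omega,\Theta$ hide polylogarithmic factors.

\subsection{Linear algebra and probability theory results}

\begin{lemma}[Matrix Rademacher series \cite{Tro12}]\label{lem:tropp}
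Let $\mat K_o$ be real symmetric $d\times d$ matrices with
$\|\sum_o\mat K_o^2\|\le v$, and let $z_o$ be independent uniform signs. Then
$\Pr[\|\sum_oz_o\mat K_o\|\ge t]\le2d\,\ee^{-t^2/(2v)}$.
\end{lemma}

We also need a multivariate form of Bernstein's classical growth bound. For
$\tau>0$, define the ellipse
$\mathcal E_\tau=\{b_1+\ii b_2:b_1^2/\cosh^2\tau+b_2^2/\sinh^2\tau\le1\}$.
It contains the disc $\{|b|\le\tau\}$.

\begin{lemma}\label{lem:growth}
Let $f$ be a complex multilinear polynomial of degree at most $D$ with
$|f|\le1$ on sign vectors. If all $b_e\in\mathcal E_\tau$, then
$|f(b)|\le\ee^{D\tau}$.
\end{lemma}
\begin{proof}
The function $|f|$ is convex in each coordinate. Hence $|f|\le1$ on the solid
real cube, and it suffices to treat boundary points
$b_e=\cos(\varphi_e-\ii\tau)$. The function
$\zeta\mapsto f((\cos(\varphi_e+\zeta))_e)$ is a trigonometric polynomial of
degree at most $D$, bounded by $1$ on the real line. By the maximum principle
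it is bounded by $\ee^{D|\operatorname{Im}\zeta|}$ everywhere.
\end{proof}

\subsection{Computational model}

We use the standard query models, in which operations that do not involve $x$
are free. Our algorithms also work for $x_e\in[-1,1]$ if a query returns the
value $x_e$, so for them $\oA,\oB$ need only be entry-wise upper bounds. Our
lower bounds use only $x_e=\pm1$.

The probability of any outcome of an $N$-query quantum algorithm is a
multilinear polynomial in the signs of degree at most $2N$ \cite{BBC01}.
Entry-wise medians of $O(1)$ runs reduce the failure probability in Definition
\ref{def:problem} to any desired constant.

\subsection{Quantum subroutines}

A block-encoding of a matrix is a unitary having that matrix as its top-left
block. Let $\mathcal G_b=\{(j+\frac12)2^{-b}-\frac12:0\le j<2^b\}$. This grid
lies in $[-\frac12,\frac12]$ and is symmetric about zero.

\begin{theorem}[Gradient estimation, special case of
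{\cite[Corollary 9]{ACGN23}}]\label{thm:gradient}
Let $0<\delta\le1/6$, $b=\lceil\log_2(24/\delta)\rceil$ and
$\mat v\in\mathbb R^d$. Suppose that $W$ block-encodes a real diagonal matrix
indexed by $\mat Y\in\mathcal G_b^d$, whose entry at $\mat Y$ equals
$\langle\mat Y,\mat v\rangle$ for at least a $1-48^{-2}$ fraction of all
$\mat Y$. Then $O(\delta^{-1}\log(2d))$ controlled uses of $W$ and its inverse
estimate $\mat v$ to max-norm error $\delta$ with probability at least $5/6$.
\end{theorem}

\section{The sampling algorithms}

\subsection{Greedy choice of sampling rates}

Start from $g=0$. While increasing some $g_o$ by one raises $\Phi(g)$ by at
least one, do so. In the \emph{multiset version} every output is
\emph{eligible} for this step. In the \emph{set version} only those with
$g_o=0$ are. The process keeps $g$ feasible and ends within $M$ steps. For the
final $g$, define
\[
 H=\{e:\pi_e(g)\ge\tfrac12\ \text{ or }\ \max_ou_{oe}\ge1\},\qquad
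 p_e=\begin{cases}1&e\in H,\\ \partial_e(g)&e\notin H.\end{cases}
\]

\begin{lemma}\label{lem:greedy}
We have $\sum_ep_e\le3\cQ_\eps$ in the set version and $\sum_ep_e\le3\cR_\eps$
in the multiset version. Every output $o$ that is still eligible at the end
satisfies
\begin{equation}\label{eq:local}
 \sum_{e\notin H,\ u_{oe}>0}\frac{u_{oe}^2}{\max\{u_{oe},p_e\}}\le\frac52.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $t$ positions have $\max_ou_{oe}\ge1$, and choose a maximizing
output for each. The resulting set $g'$ has $|g'|\le t\le\Phi(g')$, so
$t\le\cQ_\eps$. Every other position has $p_e\le2\pi_e(g)$. Since $g$ is
feasible, the first claim follows.

Adding an eligible $o$ raises $\Phi$ by less than one and decreases no
$\pi_e$. For $e\notin H$, write $u=u_{oe}<1$ and $p=p_e<1/2$. If $u>0$, then
$\pi_e$ increases by
\[
 \min\Big\{1-p,\ \frac{u^2}{\sqrt{p^2+u^2}+p}\Big\}
 \ge\frac{u^2}{(1+\sqrt2)\max\{u,p\}}.
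\]
Summing over $e$ gives \eqref{eq:local}.
\end{proof}

\subsection{Classical algorithm}

\begin{lemma}\label{lem:sampling}
With $O(\sum_ep_e\log M)$ non-adaptive classical queries and with probability
at least $9/10$, we can estimate all entries $[\mat{AB}]_o$ satisfying
\eqref{eq:local} to within $3\eps$.
\end{lemma}
\begin{proof}
Let $L=C\log M$ for a large constant $C$. Draw independent uniform
$U_1,\dots,U_q\in[0,1)$, and read a position $e$ with inner index $k$ if
$U_k<Lp_e$. We abort if this requires more than $20L\sum_ep_e$ queries, which
has probability at most $1/20$.

Fix $o$ satisfying \eqref{eq:local}. Let $u_k$ be the coefficient of the $k$th
term of $[\mat{AB}]_o/\eps$, and ignore terms with $u_k=0$. Let $p_k$ be the
smaller of the rates of the two partners. Both are read with probability
$\min\{1,Lp_k\}$, independently for different $k$. If $p_k<1$, then the smaller
rate belongs to a position outside $H$. Hence
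\[
 \sum_{k:\,p_k<1}\frac{u_k^2}{\max\{u_k,p_k\}}\le\frac52.
\]
Discard the terms with $p_k<1$ and $u_k>p_k$. This changes the sum by at most
$5/2$. Estimate each other term by its value divided by $\min\{1,Lp_k\}$ if
both partners were read, and by zero otherwise. These estimates are unbiased,
and they are exact if $Lp_k\ge1$. The remaining ones have magnitude at most
$1/L$ and total variance at most $5/(2L)$. By Bernstein's inequality, their
total error exceeds $1/2$ with probability at most
$2\ee^{-\Omega(L)}\le1/(20nm)$. A union bound over $o$ finishes the proof.
\end{proof}

In the multiset version all outputs stay eligible, so the two lemmas give the
following.

\begin{theorem}[Classical algorithm]\label{thm:classical}
$R(3\eps)=O(\cR_\eps\log M)$, with non-adaptive queries.
\end{theorem}

\subsection{Quantum algorithm}

\begin{theorem}[Quantum algorithm]\label{thm:quantum}
$Q(3\eps)=O(\cQ_\eps\log^{3/2}M)$.
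\end{theorem}
\begin{proof}
Run the set version, and let $G=\{o:g_o=1\}$. Lemma \ref{lem:sampling} handles
the outputs outside $G$. We may therefore assume that $G$ is non-empty, so that
$\cQ_\eps\ge1$. Read all of $H$, and put
\[
 F=\{e\notin H:p_e>0\},\qquad P=\sum_{e\in F}p_e\le3\cQ_\eps.
\]
Positions outside $H\cup F$ do not affect $G$. For $o\in G$, let $v_o$ be
$[\mat{AB}]_o/\eps$ minus the known terms, namely those with both partners in
$H$. It suffices to estimate $\mat v$ to max-norm error $1$, and we may assume
$P>0$.

\emph{Weights.} For $e,e'\in F$, let $w_{ee'}=w_{e'e}=u_{oe}$ if $e,e'$ are
partners for some $o\in G$, and let $w_{ee'}=0$ otherwise. Such an $o$ is
unique, and $\sum_{e'}w_{ee'}^2\le p_e^2$. Define
$\alpha_e=p_e+\sum_{e'\in F}w_{ee'}^2/p_{e'}$. Then
\begin{equation}\label{eq:weights}
 \sum_{e\in F}\alpha_e\le2P,\qquad
 \sum_{e'\in F}\frac{w_{ee'}^2}{\alpha_e\alpha_{e'}}
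 \le\frac1{\alpha_e}\sum_{e'\in F}\frac{w_{ee'}^2}{p_{e'}}\le1.
\end{equation}

\emph{Quadratic forms.} Introduce a second index $e^*$ for each $e\in F$, and
define $\mat\psi$ by $\psi_e=\sqrt{\alpha_e}\,x_e$ and
$\psi_{e^*}=\sqrt{\alpha_e}$. We have $\|\mat\psi\|_2^2\le4P$. For $o\in G$ we
define a symmetric matrix $\mat K_o$ as follows. For each $e\in F$ with
$u_{oe}>0$, let $e'$ be its partner for $o$, and set
\[
 [\mat K_o]_{ee'}=\frac{u_{oe}}{\sqrt{\alpha_e\alpha_{e'}}}
 \quad\text{if }e'\in F,\qquad
 [\mat K_o]_{ee^*}=[\mat K_o]_{e^*e}=\frac{u_{oe}x_{e'}}{\alpha_e}
 \quad\text{if }e'\in H.
\]
All other entries are zero. These matrices are known to us, and
$\mat\psi^T\mat K_o\mat\psi=2v_o$. Each has at most one non-zero entry in every
row and column, so $\sum_o\mat K_o^2$ is diagonal. By \eqref{eq:weights}, its
entries at $e$ and $e^*$ are at most $1+p_e^2/\alpha_e^2\le2$.

Let $\mat K(\mat Y)=\sum_oY_o\mat K_o$, where $\mat Y$ is uniform in
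$\mathcal G_b^G$. Conditioning on all $|Y_o|$ and applying Lemma
\ref{lem:tropp} gives
\[
 \Pr[\|\mat K(\mat Y)\|\ge\Lambda]\le4M\ee^{-\Lambda^2}\le48^{-2}
 \qquad\text{for some }\Lambda=O(\sqrt{\log M}).
\]

\emph{Block-encoding.} With $O(1)$ queries we can prepare a state
$|0\rangle\mat\psi/\sqrt{4P}+|1\rangle|\cdot\rangle$. Controlled on $\mat Y$,
apply a block-encoding of $|0\rangle\langle0|\otimes\mat K(\mat Y)/\Lambda$ if
$\|\mat K(\mat Y)\|<\Lambda$, and of the zero matrix otherwise. This takes no
queries. Then undo the preparation. We obtain a block-encoding of a real
diagonal matrix whose entry, for all but a $48^{-2}$ fraction of the $\mat Y$,
is
\[
 \frac{\mat\psi^T\mat K(\mat Y)\mat\psi}{4P\Lambda}
 =\Big\langle\mat Y,\frac{\mat v}{2P\Lambda}\Big\rangle.
\]
Theorem \ref{thm:gradient} with $\delta=\min\{1/6,1/(2P\Lambda)\}$ now
estimates $\mat v$ with $O((1+P\Lambda)\log M)$ queries. The total failure
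probability is at most $1/10+1/6<1/3$.
\end{proof}

\section{Lower bounds}

In this section the signs $\chi_{ik}$ of $\mat A$ are fixed and known to the
algorithm, and $x$ denotes the signs of $\mat B$. For $o=(i,j)$ and
$e=(k,j')\in E_B$ we write $\chi_{oe}=\chi_{ik}$, so that
\[
 [\mat{AB}]_o/\eps=\sum_{e\in E_B}u_{oe}\chi_{oe}x_e.
\]
A \emph{system of shares} on a set $G$ of outputs consists of numbers
$\lambda_{oe}\ge0$, for $o\in G$ and $e\in E_B$, such that
$\sum_o\lambda_{oe}\le1$ for every $e$, and $\lambda_{oe}=0$ whenever
$u_{oe}=0$. We prove two lower bounds for regular systems of shares, and then
show that one of them always applies. Throughout, $\eta=10^{-6}$.

\subsection{Small influences}

\begin{lemma}\label{lem:weak}
Let $\lambda$ be a system of shares on $G$, with $r=|G|\ge1$. Let
$F\subseteq E_B$ and $0<\tau\le1$. Suppose that every $o\in G$ satisfies
\[
 \tau\sum_{e\in F}u_{oe}\sqrt{\lambda_{oe}}\ge\frac1{12},\qquad
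 \sum_{e\in F}u_{oe}^2\le2\eta.
\]
Then for some $\chi$, error $\eps/60$ requires $\Omega(r/\tau^2)$ randomized
queries and $\Omega(r/(\tau\log M))$ quantum queries.
\end{lemma}
\begin{proof}
\emph{The distribution.} Choose $\chi$ and $z\in\{\pm1\}^G$ uniformly. Set
$x_e=1$ outside $F$. For $e\in F$, draw the signs $x_e$ independently with
means $\tau b_e(z)$, where
\[
 b_e(z)=\sin\Big(\sum_{o\in G}\sqrt{\lambda_{oe}}\,z_o\chi_{oe}\Big).
\]
Let $S_o=\sum_{e\in F}u_{oe}\chi_{oe}x_e$ be the unknown part of
$[\mat{AB}]_o/\eps$, and condition on $z$. For fixed $e$, the signs $\chi_{oe}$
with $u_{oe}>0$ are independent. For such $o$ we get
\[
 \E[z_o\chi_{oe}x_e]
 =\tau\sin\sqrt{\lambda_{oe}}\prod_{o'\ne o}\cos\sqrt{\lambda_{o'e}}
 \ge0.4\,\tau\sqrt{\lambda_{oe}},
\]
because $\sin t\ge0.8t$ on $[0,1]$ and the product is at least
$1-\sum_{o'}\lambda_{o'e}/2\ge1/2$. Thus $\E[z_oS_o]\ge1/30$. The non-zero
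terms of $S_o$ have distinct inner indices, so they are independent, and $S_o$
has variance at most $2\eta$. Chebyshev's inequality gives
$\Pr[z_oS_o\le1/60]\le0.01$.

Fix $\chi$ so that the average of this probability over $o\in G$ is at most
$0.01$. Take an algorithm with error $\eps/60$, amplified to success
probability $0.99$, and let $N$ be its number of queries. The signs of its
estimates of the $S_o$ form a guess $y\in\{\pm1\}^G$ whose expected Hamming
distance from $z$ is at most $0.02r$.

\emph{Randomized algorithms.} A sign with mean $\beta$ has relative entropy at
most $\beta^2$ with respect to a uniform sign. By the chain rule, the mutual
information between $z$ and the transcript is at most $N\tau^2$ nats. By Fano's
inequality for each bit and the independence of the bits, it is at least $r/2$.

\emph{Quantum algorithms.} Let $p_y$ be the polynomial in $(x_e)_{e\in F}$ that
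gives the probability of guess $y$. Its degree is at most $D=2N$, and
$\Pr[y\mid z]=p_y(\tau b(z))$ by multilinearity. Let $p_y^{(s)}$ be its
homogeneous part of degree $s$. For any signs $c_y$, Lemma \ref{lem:growth}
gives $|\sum_yc_yp_y(\zeta b(z))|\le\ee^{D|\zeta|}$ for all complex $\zeta$.
For $1\le s\le D$, Cauchy's estimate on the circle $|\zeta|=s/D$ then yields
\[
 \sum_y|p_y^{(s)}(\tau b(z))|\le(\ee D\tau/s)^s.
\]
Put $d=\lfloor20\ee D\tau\rfloor$, and define a matrix $\mat T$ by
$T_{zy}=\sum_{s\le d}p_y^{(s)}(\tau b(z))$. Its row $z$ is within
$\ell_1$-distance $\sum_{s\ge1}20^{-s}=1/19$ of the distribution
$\Pr[\,\cdot\mid z]$. Its rank $K$ is at most the number of monomials of degree
at most $d$, so $K\le(M+1)^d$.

Choose $K$ rows that span the largest volume. By Cramer's rule, every row is a
combination of them with coefficients in $[-1,1]$. Hence there are numbers
$t_y$ with $|T_{zy}|\le t_y$ for all $z$ and $\sum_yt_y\le20K/19$.

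Write $y\sim z$ if their Hamming distance is at most $r/4$. By Markov's
inequality, the guess satisfies $y\sim z$ with probability at least $0.92$. For
a fixed $y$, symmetry and Hoeffding's inequality give
$\Pr_z[y\sim z]\le\min\{1/2,\ee^{-r/8}\}$. Therefore
\[
 0.92-\frac1{19}\le\E_z\sum_{y\sim z}|T_{zy}|
 \le\frac{20K}{19}\min\{1/2,\ee^{-r/8}\}.
\]
It follows that $K\ge0.8\max\{2,\ee^{r/8}\}$, and so $K^2\ge\ee^{r/8}$. We
conclude that $40\ee N\tau\ge d\ge r/(16\ln(M+1))$.
\end{proof}

\subsection{Large influences}

\begin{lemma}[Correlation with a plane wave]\label{lem:fourier}
Suppose that an $N$-query algorithm outputs a complex number of modulus at most
$1$, and let $f(x)$ be its expected output. Let $\ell$ be a positive integer
and $\tau=1/\ell$. For uniform signs $x$ and every real vector $\theta$,
\[
 \big|\E_x[f(x)\ee^{\ii\langle\theta,x\rangle}]\big|
 \le\exp\Big(J-\frac{\tau^2}4\sum_e\sin^2(\ell\theta_e)\Big),
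\]
where $J=N\tau^2/2$ for a randomized algorithm and $J=2N\tau$ for a quantum
algorithm.
\end{lemma}
\begin{proof}
Let $\rho_e=\max\{|\cos\theta_e|,1/\cosh\tau\}$, so that
$\rho_e^2=1-\min\{\sin^2\theta_e,\tanh^2\tau\}$. Since
$|\sin\theta_e|\ge\tau|\sin(\ell\theta_e)|$ and $\tanh^2\tau\ge\tau^2/2$, we
have $\rho_e\le\exp(-\tau^2\sin^2(\ell\theta_e)/4)$. It therefore suffices to
prove the bound $\ee^J\prod_e\rho_e$.

For a randomized algorithm, condition on its randomness and transcript. The
unread signs are still uniform. The conditional expectation thus has modulus at
most $\prod_{e\text{ unread}}|\cos\theta_e|\le(\cosh\tau)^N\prod_e\rho_e$, and
$\cosh\tau\le\ee^{\tau^2/2}$.

For a quantum algorithm, consider one coordinate and omit its index. Put
$y=(\rho^2-\cos^2\theta)^{1/2}$. As $b=b_1+\ii b_2$ ranges over
$\mathcal E_\tau$, the number $b_1y+b_2\cos\theta$ ranges over an interval
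centered at zero, of half-length
\[
 (y^2\cosh^2\tau+\cos^2\theta\sinh^2\tau)^{1/2}
 =(\rho^2\cosh^2\tau-\cos^2\theta)^{1/2}\ge|\sin\theta|.
\]
Choose $b\in\mathcal E_\tau$ for which it equals $\sin\theta$. With
$\nu=(\cos\theta+\ii y)/2$ we then have, for $x=\pm1$,
\[
 \ee^{\ii\theta x}=\nu(1+bx)+\bar\nu(1-\bar bx),\qquad|\nu|+|\bar\nu|=\rho.
\]
Multiply these identities over all coordinates, and use
$\E_x[f(x)\prod_e(1+b_ex_e)]=f(b)$. This writes the expectation as a linear
combination of values of $f$ at points with all coordinates in
$\mathcal E_\tau$. The moduli of the coefficients sum to $\prod_e\rho_e$. Since
$f$ has degree at most $2N$, Lemma \ref{lem:growth} bounds each value by
$\ee^{2N\tau}$.
\end{proof}

\begin{lemma}\label{lem:strong}
There is an absolute constant $c_0>0$ with the following property. Let
$\lambda$ be a system of shares on $G$, with $r=|G|\ge1$. Let $\tau=1/\ell$ for
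a positive integer $\ell$, and let $w\ge\eta/144$. Suppose that every $o\in G$
satisfies
\[
 u_{oe}^2\ge\tau^2\lambda_{oe}\ \text{ for all }e\in E_B,\qquad
 \tau^2\sum_e\lambda_{oe}=w.
\]
Then for some $\chi$, error $c_0\eps$ requires $\Omega(rw/\tau^2)$ randomized
queries and $\Omega(rw/\tau)$ quantum queries.
\end{lemma}
\begin{proof}
Let $(\xi_o)_{o\in G}$ be independent standard Gaussians, and define
\[
 \theta_e=\sum_{o\in G}\xi_ou_{oe}\chi_{oe},\qquad
 Z=\frac{\tau^2}4\sum_{e\in E_B}\sin^2(\ell\theta_e),\qquad s=\min\{1,1/w\}.
\]

\emph{Choosing $\chi$.} We claim that for an absolute constant $\kappa>0$ and
some $\chi$,
\begin{equation}\label{eq:laplace}
 \E_\xi\,\ee^{-sZ}\le\ee^{-\kappa swr}.
\end{equation}
Let $Z_j$ be the part of $Z$ from column $j$ of $\mat B$, and let $G_j$ be the
part of $G$ in column $j$. For fixed $\chi$ the $Z_j$ are independent. For
uniform $\chi$, Jensen's inequality therefore gives
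\[
 \E_\chi\ln\E_\xi\,\ee^{-sZ}\le\sum_j\ln\E_{\chi,\xi}\,\ee^{-sZ_j}.
\]
So it is enough to show $\E_{\chi,\xi}\,\ee^{-sZ_j}\le\ee^{-\kappa sw|G_j|}$
for each $j$. We will twice use that $\E\,\ee^{-X}\le\ee^{-\E X/2}$ for a
random variable $X\in[0,1]$.

Fix $\xi$ and set $v_{oe}=\sin^2(2\ell\xi_ou_{oe})$. For a position $e$ in
column $j$,
\[
 \E_\chi\sin^2(\ell\theta_e)
 =\frac{1-\prod_o\cos(2\ell\xi_ou_{oe})}2
 \ge\frac{1-\ee^{-\sum_ov_{oe}/2}}2
 \ge\frac16\min\Big\{1,\sum_ov_{oe}\Big\}
 \ge\frac16\sum_o\min\{v_{oe},\lambda_{oe}\}.
\]
The $\theta_e$ in column $j$ depend on different columns of $\chi$, so they are
independent. Hence
\[
 \E_\chi\,\ee^{-sZ_j}\le\prod_{o\in G_j}\ee^{-sV_o/48},\qquad\text{where }
 V_o=\tau^2\sum_e\min\{v_{oe},\lambda_{oe}\}\in[0,w].
\]
Now average over $\xi$. For $u_{oe}>0$, put
$\mu=\min\{1,\ell^2u_{oe}^2\}\ge\lambda_{oe}$. Then
\[
 \E v_{oe}=\tfrac12\big(1-\ee^{-8\ell^2u_{oe}^2}\big)\ge\mu/3,\qquad
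 \E v_{oe}^2\le48\mu^2.
\]
The Paley-Zygmund inequality gives $\Pr[v_{oe}\ge\mu/6]\ge1/1728$, and so
$\E V_o\ge w/10368$. Each $V_o$ depends only on $\xi_o$, and $sV_o\le1$. This
proves the claim with $\kappa=1/(96\cdot10368)$.

\emph{Bounding the error.} Fix this $\chi$, and put $\kappa'=\kappa\eta/144$,
so that $\kappa sw\ge\kappa'$. Let $c_0=\sqrt{\kappa'/2}$. Take an algorithm
with error $c_0\eps$, amplified to success probability $\ee^{-\kappa'/4}$, and
let $N$ be its number of queries. Run it on uniform $x$. Let $S(x)$ and $y$ be
the restrictions to $G$ of $\mat{AB}/\eps$ and $\mat C/\eps$. Since $r\ge1$,
\[
 \ee^{-\kappa'r/2}\le\E\,\ee^{-\|S(x)-y\|_2^2/2}
 =\E_\xi\E_x\big[f_\xi(x)\ee^{\ii\langle\theta,x\rangle}\big],\qquad
 f_\xi(x)=\E[\ee^{-\ii\langle\xi,y\rangle}\mid x].
\]
By Lemma \ref{lem:fourier}, the inner expectation has modulus at most
$\min\{1,\ee^{J-Z}\}\le\ee^{s(J-Z)}$. Together with \eqref{eq:laplace}, this
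gives $sJ\ge\kappa swr-\kappa'r/2\ge\kappa swr/2$. Substituting the two values
of $J$ proves both bounds.
\end{proof}

\subsection{Arbitrary magnitudes}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $c=\min\{c_0,1/60\}$. Suppose that $g\in\mathbb Z_{\ge0}^{n\times m}$
satisfies $\Phi^B:=\sum_{e\in E_B}\pi_e(g)\ge|g|/2$. Then for some fixed signs
of $\mat A$, error $c\eps$ requires $\Omega(\Phi^B/\log^5M)$ randomized queries
to the signs of $\mat B$. If $g\in\{0,1\}^{n\times m}$, it also requires
$\Omega(\Phi^B/\log^4M)$ quantum queries.
\end{theorem}

The lower bounds in Theorem \ref{thm:main} follow. Indeed, after transposing
the product if necessary, a feasible $g$ has $\Phi^B\ge\Phi(g)/2\ge|g|/2$.

\begin{proof}
Assume $\Phi^B>0$, and write $\partial_e,\pi_e$ for $\partial_e(g),\pi_e(g)$.
For $e\in E_B$, set $\lambda_{oe}=g_ou_{oe}^2/\partial_e^2$, or zero if
$\partial_e=0$. This is a system of shares. Define the \emph{credit} of an
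output as $\phi_o=\sum_{e\in E_B}\pi_e\lambda_{oe}$. The credits sum to
$\Phi^B$. Keep only the outputs with $g_o\ge1$ and $\phi_o\ge g_o/4$. This
loses credit at most $|g|/4\le\Phi^B/2$.

For a kept output $o$, let $\gamma,\phi$ be the powers of two with
$\gamma\le g_o<2\gamma$ and $\phi\le\phi_o<2\phi$. Then
$1\le\gamma\le4\phi\le4M$. Put $t=\eta\gamma/\phi<1$. Call $o$ \emph{weak} if
the positions with $\pi_e\le t$ supply at least half of its credit. Otherwise,
as $\sum_{h\ge0}(h+1)^{-2}<2$, there is an integer $h\ge0$ such that the
positions with $2^ht<\pi_e\le2^{h+1}t$ supply at least $\phi/(4(h+1)^2)$. We
take the least such $h$. Since $2^ht<1$, we have $h=O(\log M)$.

The \emph{type} of $o$ is $(\gamma,\phi,\text{weak})$ or $(\gamma,\phi,h)$.
There are $O(\log^3M)$ types, and only $O(\log^2M)$ if $g$ is a set, since then
$\gamma=1$. Let $G$ be the type class with the most credit, and $r=|G|$. Then
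$r\phi=\Omega(\Phi^B/\log^3M)$, and $r\phi=\Omega(\Phi^B/\log^2M)$ if $g$ is a
set. It remains to prove a bound of $\Omega(r\phi/\log^2M)$ for randomized
algorithms, and also for quantum algorithms when $\gamma=1$.

\emph{Weak type.} Let $F=\{e\in E_B:\pi_e\le t\}$ and
$\tau=\sqrt\gamma/(4\phi)\le1$. On $F$ we have $\partial_e=\pi_e$, and thus
$u_{oe}=\pi_e\sqrt{\lambda_{oe}/g_o}$. For $o\in G$ it follows that
\[
 \tau\sum_{e\in F}u_{oe}\sqrt{\lambda_{oe}}
 \ge\frac{\tau\phi}{2\sqrt{2\gamma}}\ge\frac1{12},\qquad
 \sum_{e\in F}u_{oe}^2\le\frac{t\phi_o}{g_o}\le2\eta.
\]
So Lemma \ref{lem:weak} applies. Here $r/\tau^2=16r\phi^2/\gamma\ge4r\phi$, and
$r/\tau=4r\phi$ when $\gamma=1$.

\emph{Type $(\gamma,\phi,h)$.} Let $a=2^ht<1$ and
$\tau=1/\lceil\sqrt{2\gamma}/a\rceil$, so that
$a^2/(8\gamma)\le\tau^2\le a^2/(2\gamma)$. Set $\lambda_{oe}$ to zero unless
$a<\pi_e\le2a$. The remaining shares satisfy
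$u_{oe}^2=\partial_e^2\lambda_{oe}/g_o\ge\tau^2\lambda_{oe}$. For each
$o\in G$ they sum to at least $\phi/(8a(h+1)^2)$, and we scale them down to
make this an equality. Then
\[
 w:=\tau^2\sum_e\lambda_{oe}=\frac{\tau^2\phi}{8a(h+1)^2}
 \ge\frac{2^h\eta}{64(h+1)^2}\ge\frac\eta{144}.
\]
So Lemma \ref{lem:strong} applies. Here $rw/\tau^2\ge r\phi/(8(h+1)^2)$, and
$rw/\tau\ge r\phi/(24(h+1)^2)$ when $\gamma=1$.
\end{proof}

\section{Complexity comparison}\label{sec:comparison}

We first compare with the quantum random walk algorithm. Let
$\operatorname{nnz}$ count non-zero entries, and put
$\Delta=\max_k\max\{\|\mat a_k\|_\infty\|\mat b_k\|_2,\,
\|\mat a_k\|_2\|\mat b_k\|_\infty\}$.

\begin{corollary}\label{cor:gamma}
For all $\eps>0$ we have $Q(\eps)=\widetilde O(\Gamma/\eps)$. If
$\oA\,\oB\ne0$ and $\Delta\le\eps\le\Gamma/\operatorname{nnz}(\oA\,\oB)$, then
$Q(c\eps)=\widetilde\Theta(\Gamma/\eps)$.
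\end{corollary}
\begin{proof}
Let $g$ be the support of $\oA\,\oB$. Then
$\sum_e\partial_e(g)=\Gamma/\eps$ and $\max_e\partial_e(g)=\Delta/\eps$. No set
has a larger value of $\Phi$, so $\cQ_\eps\le\Gamma/\eps$. In the stated range,
$\Phi(g)=\Gamma/\eps$ and $g$ is feasible. Apply Theorem \ref{thm:main}.
\end{proof}

The condition $\Delta\le\eps$ holds once the inner dimension is divided finely
enough. Replacing each pair $(\mat a_k,\mat b_k)$ by $t$ copies of
$(\mat a_k/t,\mat b_k)$ preserves $\oA\,\oB$ and $\Gamma$, and divides $\Delta$
by $t$.

Suppose that for every $k$, one of $\mat a_k,\mat b_k$ has at most $s$ non-zero
entries. Cauchy-Schwarz gives
\[
 \|\oA\,\oB\|_{1,1}/\sqrt s\le\Gamma\le2\|\oA\,\oB\|_{1,1}.
\]
In the range of Corollary \ref{cor:gamma}, the quantum bound \eqref{eq:acw} can
thus be improved by at most a factor $\widetilde O(\sqrt s)$. For
polylogarithmic $s$ it is optimal up to logarithms, also as a running time
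after preprocessing the magnitudes. If instead every $\mat a_k$ and $\mat b_k$
has exactly $s$ equal non-zero entries, then
$\Gamma=2\|\oA\,\oB\|_{1,1}/\sqrt s$, and the full factor is saved in queries.

\begin{corollary}[Unit magnitudes]
Let $n=m$, let all magnitudes be $1$, and let $0<\delta\le c$. Then
\[
 R(\delta q)=\widetilde\Theta(\min\{nq,\,n/\delta^2\}),\qquad
 Q(\delta q)=\widetilde\Theta(\min\{nq,\,n/\delta^2,\,n^{3/2}/\delta\}).
\]
\end{corollary}
\begin{proof}
It suffices to evaluate $\cR_\eps$ and $\cQ_\eps$ up to constants for
$\eps=\delta q$ with $\delta\le1$. By Cauchy-Schwarz,
$\Phi(g)\le\min\{2nq,2\sqrt{n|g|}/\delta\}$. Feasibility then gives
$\Phi(g)\le4n/\delta^2$, and for sets $|g|\le n^2$ gives
$\Phi(g)\le2n^{3/2}/\delta$.

Conversely, let all row and column sums of $g$ equal an integer
$s\le\min\{q,\delta^{-2}\}$. Then $\Phi(g)=2n\min\{q,\sqrt s/\delta\}\ge2ns$,
so $g$ is feasible. Take the largest such $s$, subject to $s\le n$ in the case
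of sets.
\end{proof}

\begin{corollary}[At most quadratic advantage]
For all $\oA,\oB$ and $\eps>0$, we have $R(3\eps)=\widetilde O(Q(c\eps)^2)$.
\end{corollary}
\begin{proof}
Run the algorithm of Lemma \ref{lem:sampling} with the rates of the set
version, multiplying $L$ by $1+\cQ_\eps$. Outputs with $g_o=0$ are handled as
before. If $g_o=1$, then $u_{oe}\le p_e$ for all $e\notin H$. No term is
discarded, and the total variance is at most $\sum_ep_e/L\le3\cQ_\eps/L$, so
the same application of Bernstein's inequality works. Hence
$R(3\eps)=O(\cQ_\eps^2\log M)$, and Theorem \ref{thm:main} finishes the proof.
\end{proof}

Finally we turn to mean estimation in the model of \cite{CHJ22}. There, a query
either prepares a superposition over the sample space, undoes this preparation,
or evaluates the random vector at a sample point.

\begin{corollary}[Max-norm mean estimation]
Fix known numbers $\sigma_1\ge\dots\ge\sigma_d>0$ and an integer $N\ge2$, and
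put
\[
 \eps_N=\frac1N\Big(\sum_{i\le\min\{N,d\}}\sigma_i^2\Big)^{1/2}.
\]
For random vectors $\mat X\in\mathbb R^d$ with
$\operatorname{Var}[X_i]\le\sigma_i^2$, the mean can be estimated to max-norm
error $\eps_N$ with $\widetilde O(N)$ quantum queries. Error $c\eps_N$ requires
$\widetilde\Omega(N)$ queries in the worst case. The hidden factors are
polylogarithmic in $Nd$.
\end{corollary}
\begin{proof}
By \cite[Theorem 3.4]{CHJ22}, $\widetilde O(N)$ queries give max-norm error
$\sqrt{\operatorname{Tr}\mat\Sigma}/N$ with high probability for a random
vector with covariance $\mat\Sigma$. Apply this to the first $\min\{N,d\}$
coordinates. Every later coordinate has $\sigma_i/\sqrt N\le\eps_N$, so a
classical median of means on $O(N\log d)$ samples handles all of them.

For the lower bound, take $q=N$, $m=1$, $[\oA]_{ik}=\sigma_i/N$ and
$[\oB]_{k1}=1$. Let $\eps=\eps_N$, and let $g$ be the set of the first
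$\min\{N,d\}$ outputs. Every $e\in E_B$ has $\partial_e(g)=1$, so
$\Phi^B=N\ge|g|$. Fix the signs of $\mat A$ as in Theorem \ref{thm:lower}. For
uniform $k\in[N]$, the vector with coordinates
$X_i=N[\mat A]_{ik}[\mat B]_{k1}=\pm\sigma_i$ has mean $\mat{AB}$ and obeys the
variance bounds. Evaluating it costs $O(1)$ queries to $\mat B$, so Theorem
\ref{thm:lower} gives the claim.
\end{proof}

\begin{thebibliography}{ACGN23}
\bibitem[AAI+16]{AAI16} S.~Aaronson, A.~Ambainis, J.~Iraids, M.~Kokainis and
J.~Smotrovs. Polynomials, quantum query complexity, and Grothendieck's
inequality. \emph{CCC}, 2016.
\bibitem[ACGN23]{ACGN23} J.~van Apeldoorn, A.~Cornelissen, A.~Gily\'en and
G.~Nannicini. Quantum tomography using state-preparation unitaries.
\emph{SODA}, 2023. Numbering as in arXiv:2207.08800.
\bibitem[ACW25]{ACW25} S.~Apers, A.~Cornelissen and S.~Wang. Randomized and
quantum approximate matrix multiplication. arXiv:2510.08509, 2025.
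\bibitem[Ape21]{Ape21} J.~van Apeldoorn. Quantum probability oracles \&
multidimensional amplitude estimation. \emph{TQC}, 2021.
\bibitem[BBC+01]{BBC01} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca and
R.~de~Wolf. Quantum lower bounds by polynomials. \emph{J.~ACM} 48, 2001.
\bibitem[BKW24]{BKW24} P.~Beame, N.~Kornerup and M.~Whitmeyer. Quantum
time-space tradeoffs for matrix problems. arXiv:2401.05321, 2024.
\bibitem[CEG95]{CEG95} R.~Canetti, G.~Even and O.~Goldreich. Lower bounds for
sampling algorithms for estimating the average. \emph{Inf.~Process.~Lett.} 53,
1995.
\bibitem[CHJ22]{CHJ22} A.~Cornelissen, Y.~Hamoudi and S.~Jerbi. Near-optimal
quantum algorithms for multivariate mean estimation. \emph{STOC}, 2022.
\bibitem[CJ21]{CJ21} A.~Cornelissen and S.~Jerbi. Quantum algorithms for
multivariate Monte Carlo estimation. arXiv:2107.03410, 2021.
\bibitem[CL99]{CL99} E.~Cohen and D.~Lewis. Approximating matrix multiplication
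for pattern recognition tasks. \emph{J.~Algorithms} 30, 1999.
\bibitem[CW09]{CW09} K.~Clarkson and D.~Woodruff. Numerical linear algebra in
the streaming model. \emph{STOC}, 2009.
\bibitem[DFLM25]{DFLM25} M.~Daliri, J.~Freire, D.~Li and C.~Musco. Matrix
product sketching via coordinated sampling. \emph{ICLR}, 2025.
\bibitem[DKM06]{DKM06} P.~Drineas, R.~Kannan and M.~Mahoney. Fast Monte Carlo
algorithms for matrices I: Approximating matrix multiplication.
\emph{SIAM J.~Comput.} 36, 2006.
\bibitem[Ess66]{Ess66} C.-G.~Esseen. On the Kolmogorov-Rogozin inequality for
the concentration function. \emph{Z.~Wahrsch.~Verw.~Gebiete} 5, 1966.
\bibitem[FGGS99]{FGGS99} E.~Farhi, J.~Goldstone, S.~Gutmann and M.~Sipser.
Bound on the number of functions that can be distinguished with $k$ quantum
queries. \emph{Phys.~Rev.~A} 60, 1999.
\bibitem[NW99]{NW99} A.~Nayak and F.~Wu. The quantum query complexity of
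approximating the median and related statistics. \emph{STOC}, 1999.
\bibitem[Tro12]{Tro12} J.~Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found.~Comput.~Math.} 12, 2012.
\end{thebibliography}
\end{document}
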